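# Sharp step counts and numerical ranks for matrix equations of the form $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ consistent matrix equations $A_iXB_i=F_i$ with a unique solution and condition parameter $\kappa$. We study methods that start from the right-hand sides and, in each step, form $LYR+L'Y'R'$ from two matrices already computed. Put $D=\sqrt\kappa\,\ln(1/\varepsilon)$. In the worst case over all dimensions, the number of steps needed for relative error $\varepsilon$ is bounded for $N\le3$, of order $\log D$ for $N=4$, and of order $D$ for each fixed $N\ge5$. This count assumes exact arithmetic, excludes the preparation of the multipliers and allows large intermediate matrices. Four equations of order $d$ can also be solved in $O(\log(dD))$ steps on matrices of order $O(d)$. The same division holds without a computational model: for right-hand sides of rank at most one, the worst-case numerical rank of the solution is respectively bounded, polynomial in $D$ and exponential in $D$.

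**Keywords** Linear matrix equations · Simultaneous iterative algorithm · Lower bounds · Matrix pencils · Low-rank approximation

## 1 Introduction

Linear matrix equations arise in control, imaging and the discretization of differential equations, and their solvers gain efficiency by multiplying matrices from the left and right instead of forming Kronecker products; see the survey [1]. This paper concerns the system

$$A_iXB_i=F_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $A_i\in\mathbb R^{p_i\times m}$, $B_i\in\mathbb R^{n\times q_i}$ and $X\in\mathbb R^{m\times n}$. We assume that it is consistent and scaled so that

$$\|A_i\|,\|B_i\|\le1,\qquad \sum_i\|A_iZB_i\|_F^2\ge\kappa^{-1}\|Z\|_F^2\quad\text{for all }Z.\tag{1.2}$$

We seek $Y$ with $\|Y-X\|_F\le\varepsilon\|X\|_F$, and write $D=\sqrt\kappa\,\ln(1/\varepsilon)$.

For $N=1$ and $N=2$, closed formulas were given by Penrose [2] and Mitra [3]. For $N=3$, canonical forms give a finite solution; see He, Wang and Zhang [4] and their references.

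For general $N$, Ding, Liu and Ding [5] proposed gradient iterations. Tang, Peng and Yue [6] introduced cyclic and simultaneous iterations with a larger range of step sizes, and recommended iteration because the direct Kronecker solution is expensive. With Young's Chebyshev step sizes [7], the simultaneous method takes $O(D)$ iterations for fixed $N$. This is optimal for black-box operators [8], but that lower bound does not apply to methods that may invert or factor the $A_i$ and $B_i$.

A related question is how well $X$ can be approximated in low rank. For Sylvester equations with separated spectra, the singular values decay exponentially [9, 10]. For general positive definite equations, which include the normal equations of (1.1), Kressner and Uschmajew [11] proved algebraic decay. They asked for assumptions weaker than commutativity that give exponential decay.

Our purpose is to decide for which $N$ the structure of (1.1) permits something better than gradient iteration. A *step* is a sum of two two-sided products (Definition 2.1). For fixed $N$, large $\kappa$ and small $\varepsilon$, Theorem 6.2 gives the following worst cases over all dimensions.

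| Equations | Steps needed | Rank needed when $\operatorname{rank}F_i\le1$ |
|---|---|---|
| $N\le3$ | $\Theta(1)$ | $\Theta(1)$ |
| $N=4$ | $\Theta(\log D)$ | between $cD$ and $\kappa^C\ln(1/\varepsilon)$ |
| $N\ge5$ | $\Theta(D)$ | between $ce^{cD}$ and $e^{CD}$ |

The first row is classical. To our knowledge the other two are new. They have three features.

(i) The upper bounds for $N=4$ assume only consistency and (1.2). The system may be overdetermined, and no commutativity is required.

(ii) For $N\ge5$, the simultaneous method with Chebyshev step sizes has the optimal step count up to a constant. This holds even against methods whose multipliers depend on all the data, using examples of order exponential in $D$.

(iii) If the left multipliers depend only on the $A_i$ and the right ones only on the $B_i$, the gap between four and five equations already appears with matrices of order $O(D)$.

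The thresholds agree with the finite, tame and wild cases in the classification of $N$ subspaces [12, 13], which suggested the result. That classification is algebraic and gives no dimension-free error bounds. Our proofs use an averaging device familiar from skew group algebras [14], Smith's doubling [15], a variant of Rosenblum's integral formula [16], Skoda's division argument [17], and the rank method for the inner product function in communication complexity [18].

Section 2 collects definitions and lemmas. Section 3 records the classical upper bounds. Section 4 reduces four equations to a pencil equation, which is solved in Section 5. Section 6 constructs worst-case examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\kappa\ge784$ and $0<\varepsilon\le1/4$. The letters $c,C$ denote positive constants depending at most on $N$. Let $\mathcal S_N(\kappa)$ be the class of consistent systems satisfying (1.2). That inequality then also holds for complex $Z$. The *order* of a system is $d=\max\{m,n,p_i,q_i\}$. Empty matrices are allowed, and a minimum over an empty set is $+\infty$.

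**Definition 2.1** A *scheme* starts from $F_1,\dots,F_N$. Each of its $s\ge1$ steps forms

$$LYR+L'Y'R',$$

where $Y,Y'$ are already available and the multipliers $L,R,L',R'$ are complex matrices of any compatible sizes. The last matrix is the output. In a general scheme, all choices may depend on all the data.

A scheme is *separated* if its pattern of steps is fixed by $N,\kappa,\varepsilon$ and the dimensions, its left multipliers depend in addition only on $A=(A_i)$, and its right multipliers only on $B=(B_i)$.

The gradient and least squares iterations of [5, 6], started at zero with prescribed step sizes, are separated schemes. Krylov methods started at zero, with or without rank truncation, are general schemes. We use four elementary facts.

**(F1) Expansion.** After $s$ steps the output is a sum of at most $2^s$ *terms* $LF_iR$.

**(F2) Summation.** A sum $\sum_{j=1}^rL_jYR_j$ takes $1+\lceil\log_2r\rceil$ steps. Pad $r$ to a power of two, form the block matrix $(L_jYR_k)_{j,k}$, and repeatedly add its two diagonal halves.

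**(F3) Branching.** A separated scheme may branch on a bounded number of tests, each involving $A$ alone or $B$ alone. Run all branches, with undefined multipliers set to zero. Multiply each output by the indicators of its tests and add the results.

**(F4) Deflation.** Left and right multiplication turn $A_i$ into a matrix with orthonormal rows and $B_i$ into one with orthonormal columns, preserving the row and column spaces. This *normalization* does not decrease $\|A_iw\|$ or $\|v^TB_i\|$, and it preserves (1.2).

If $X$ has been computed on a subspace, let $Q$ be an orthonormal basis of its orthogonal complement. The remaining unknown $XQ$ satisfies a system with coefficients $A_i,Q^TB_i$, which we normalize again. Condition (1.2) is preserved and $\|XQ\|_F\le\|X\|_F$. The same can be done on the left.

### 2.1 Kronecker blocks

By Kronecker's theorem [19], invertible left and right multiplications bring any complex pencil $G-zE$ to a direct sum of:

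- singular blocks of sizes $j\times(j+1)$, with $E=(I\ \,0)$ and $G=(0\ \,I)$, and their transposes;
- blocks with $(E,G)=(I,J)$ or $(J,I)$, where $J$ is a nilpotent Jordan block;
- a pencil with both $E$ and $G$ invertible.

We call a sum of blocks of the first two kinds a *string pencil*, and a pencil of the last kind *invertible*.

**Lemma 2.1** *Suppose that the equations*

$$UE-E'V=H,\qquad UG-G'V=H'\tag{2.1}$$

*are consistent. Let one of the two pencils be a string pencil whose blocks have at most $k$ rows and columns. Let the other be a string pencil or invertible. Then some solution $(U,V)$ is found exactly in $O(\log2k)$ separated steps, without enlarging the matrices.*

*Proof* Write $M^-$ for $M^T$ in a string pencil and for $M^{-1}$ in an invertible pencil. A first pass solves

$$U=(H+E'V)E^-,\qquad V=G'^-(UG-H').\tag{2.2}$$

Eliminating $V$ gives $U=U_0+SUT$, where $S=E'G'^-$, $T=GE^-$ and $U_0=(H-SH')E^-$. Either $S^k=0$ or $T^k=0$. Thus the doubling iteration $U_{j+1}=U_j+S^{2^j}U_jT^{2^j}$ gives $U$ after $\lceil\log_2k\rceil$ steps. A second pass applies the same procedure to the residual of (2.1), with the two equations interchanged, and adds the correction.

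To check the result, regard the entries of $U,V$ as unknowns. Use whole columns instead if the left pencil is invertible, and whole rows if the right one is. Each equation contains at most one unknown from $U$ and one from $V$, with invertible coefficients. Each unknown occurs in at most one equation of each kind.

Draw an arrow from a $U$-unknown to its equation of the first kind, and from a $V$-unknown to its equation of the second kind. Direct every other incidence from the equation to the unknown. The components are directed paths, since nilpotency excludes cycles. Formula (2.2) solves for each unknown from the equation that follows it, and sets it to zero if there is none.

If a path starts with an unknown, the first pass satisfies all its equations. If it ends with an equation, the first pass computes the only possible values, so by consistency it again satisfies all of them. In these cases the correction is zero. Any other path starts with an unknown after reversal, so the second pass removes its residual. □

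### 2.2 Holomorphic right inverses

Put $\nu(z)=\sqrt{1+|z|^2}$. For a pencil $\mathcal P(z)=G-zE$ with $\|(E\ \,G)\|\le2$, define

$$\sigma(z)=\nu(z)^{-1}\min_{\|h\|=1}\|h^*\mathcal P(z)\|.$$

This function extends to the Riemann sphere and is Lipschitz in the chordal distance, with an absolute constant.

**Lemma 2.2** (Hörmander [20]) *Let $\Omega\subset\mathbb C$ be open, and let $\varphi$ be smooth and real with $\varphi_{z\bar z}>0$. Whenever the right side below is finite, $\bar\partial u=g$ has a solution on $\Omega$ with*

$$\int_\Omega|u|^2e^{-\varphi}\le\int_\Omega\frac{|g|^2}{\varphi_{z\bar z}}e^{-\varphi}.$$

The next lemma is the source of the dimension-free bounds.

**Lemma 2.3** *Let $0<\gamma\le1$ and $k=\lceil8/\gamma^2\rceil$.*

(a) *If $\sigma>\gamma$ on the whole sphere, the Kronecker form of $\mathcal P$ has only blocks of sizes $j\times(j+1)$ with $j\le k$.*

(b) *Otherwise $\mathcal P$ has a holomorphic right inverse $R$ on $\{\sigma>\gamma\}$ such that $\nu(z)\|R(z)\|\le(C/\gamma)^{k+4}$ wherever $\sigma(z)\ge2\gamma$.*

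*Proof* Let $\Omega=\{z\in\mathbb C:\sigma(z)>\gamma\}$. Let $\mathcal O_j$ be the Hilbert space of holomorphic vector functions on $\Omega$ with

$$\|h\|_j^2=\int_\Omega\|h(z)\|^2\nu(z)^{-2j-4}<\infty.$$

Multiplication by $\mathcal P$ maps $\mathcal O_{k-1}$ boundedly to $\mathcal O_k$. Its adjoint sends $h$ to $\Pi f$, where $f=\nu^{-2}\mathcal P^*h$ and $\Pi$ is the orthogonal projection onto $\mathcal O_{k-1}$. We have

$$\|f\|_{k-1}\ge\gamma\|h\|_k,\qquad \bar\partial f=-\nu^{-4}(E^*+zG^*)h.$$

Apply Lemma 2.2 to each component with $\varphi=(k+1)\ln\nu^2$, for which $\varphi_{z\bar z}=(k+1)\nu^{-4}$. It gives

$$\|f-\Pi f\|_{k-1}^2\le\frac4{k+1}\|h\|_k^2.$$

Hence $\|\Pi f\|_{k-1}^2\ge\frac12\gamma^2\|h\|_k^2$. Multiplication by $\mathcal P$ therefore has a linear right inverse $\mathcal O_k\to\mathcal O_{k-1}$ of norm at most $\sqrt2/\gamma$.

In case (a), the pencil is surjective at every point of the sphere, so only blocks of sizes $j\times(j+1)$ occur. Also $\Omega=\mathbb C$, so $\mathcal O_k$ consists of the polynomials of degree at most $k$. Surjectivity of $\mathcal O_{k-1}\to\mathcal O_k$ on a block requires $k(j+1)\ge(k+1)j$, that is, $j\le k$.

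In case (b), regard $\mathcal P$ as $z_0G-z_1E$ and $R$ as homogeneous of degree $-1$. The assertion is invariant under unitary changes of $(z_0,z_1)$, so we may assume $\sigma(\infty)\le\gamma$. Apply the right inverse to constant vectors $v$. This defines $R$, with $\|Rv\|_{k-1}\le C\|v\|/\gamma$. If $\sigma(z)\ge2\gamma$, then $\nu(z)\le C/\gamma$ and $\Omega$ contains the disc of radius $c\gamma$ about $z$. The mean value inequality on that disc gives the bound. □

## 3 Finite and simultaneous iterative methods

We first express the known upper bounds in our terms.

**Theorem 3.1** *For $N\le3$, a separated scheme with a bounded number of steps, on matrices of order $O(d)$, solves every system in $\mathcal S_N(\kappa)$ exactly. For every $N$, a separated scheme with $O(D)$ steps attains relative error $\varepsilon$.*

*Proof* Every triple of subspaces is a direct sum of copies of nine fixed triples, of dimension at most two [12, 13]. Apply this to the row spaces of the $A_i$ and the column spaces of the $B_i$. After normalization and changes of basis,

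$$A_i=\bigoplus_\lambda\alpha_i^\lambda\otimes I,\qquad B_i=\bigoplus_\mu\beta_i^\mu\otimes I,$$

with fixed small matrices $\alpha_i^\lambda,\beta_i^\mu$. If the types $\lambda$ and $\mu$ both occur, uniqueness makes $\Xi\mapsto(\alpha_i^\lambda\Xi\beta_i^\mu)_i$ injective. A fixed left inverse of this map, applied blockwise, recovers the corresponding block of $X$.

For general $N$, use the simultaneous iteration of [6] with equal weights:

$$X(0)=0,\qquad X(j)=X(j-1)+\mu_j\sum_iA_i^T\bigl(F_i-A_iX(j-1)B_i\bigr)B_i^T.\tag{3.1}$$

The normal operator has spectrum in $[1/\kappa,N]$. Let $\mu_1,\dots,\mu_k$ be the reciprocals of the Chebyshev nodes of this interval. Then $X(k)$ has relative error at most $2\exp(-2k/\sqrt{N\kappa})$ [7]. Each iteration takes $2N$ steps. □

## 4 Reduction of four equations

Let $N=4$ and normalize the system. For $I\subset\{1,2,3,4\}$, put

$$a_I^2=\min_{\|w\|=1}\sum_{i\in I}\|A_iw\|^2,\qquad b_I^2=\min_{\|v\|=1}\sum_{i\in I}\|v^TB_i\|^2,\qquad \tau=(2\kappa)^{-1/2}.$$

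Deflation does not decrease $a_I$ or $b_I$. Taking $Z=wv^T$ in (1.2) gives

$$\max(a_I,b_{I^c})\ge\tau.\tag{4.1}$$

> **Algorithm 1** Deflation
>
> 1. If some $B_i$ is square, compute $A_iX$ and deflate on the left. Equation $i$ disappears, so finish by Theorem 3.1. Proceed symmetrically if some $A_i$ is square.
> 2. Otherwise, visit once each of the three partitions of $\{1,2,3,4\}$ into two pairs. If one pair $\{i,j\}$ of the partition has $a_{ij},b_{ij}\ge\tau$, compute $X$ on $\operatorname{ran}B_i\cap\operatorname{ran}B_j$ and $X^T$ on $\operatorname{ran}A_i^T\cap\operatorname{ran}A_j^T$. Deflate both subspaces.

Step 2 is possible because $A_iXv$ and $A_jXv$ are known for $v$ in the first intersection, and they determine $Xv$ when $a_{ij}>0$. The other side is symmetric. By (F3), the algorithm takes a bounded number of separated steps.

**Lemma 4.1** *If Algorithm 1 does not determine $X$, the remaining system has $a_I,b_I\ge\tau$ for every triple $I$. Moreover, for every pair $I$,*

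$$\min(a_I,a_{I^c})\ge\tau^4/4\quad\text{or}\quad\min(b_I,b_{I^c})\ge\tau^4/4.\tag{4.2}$$

*Proof* If step 1 does not apply, then initially $a_{\{i\}}=b_{\{i\}}=0$ for all $i$. So (4.1) proves the claim about triples.

Since deflation preserves (4.2), it suffices to prove it just after its partition is visited. Consider $\{1,2\},\{3,4\}$. If neither pair passes the test in step 2, then (4.1), applied to both pairs, gives (4.2) with $\tau$ in place of $\tau^4/4$.

Otherwise, say $\{1,2\}$ is used. After deflation, $\ker A_1$ and $\ker A_2$ are complementary, and so are $\ker B_1^T$ and $\ker B_2^T$. It remains to bound $\eta=\max(a_{34},b_{34})$ from below, and we may assume $\eta\le\tau/2$.

Take unit vectors $w,v$ attaining $a_{34},b_{34}$. Write $w=w_1+w_2$ and $v=v_1+v_2$, where $A_iw_i=0$ and $v_i^TB_i=0$. Since $\tau\|w_2\|\le\|A_1w_2\|=\|A_1w\|$, we have $\|w_2\|\le1/\tau$. Likewise $\|v_2\|\le1/\tau$. The matrix

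$$Z=w_1v_2^T-w_2v_1^T=wv_2^T-w_2v^T$$

satisfies $A_iZB_i=0$ for $i=1,2$. The products for $i=3,4$ have joint norm at most $2\eta/\tau$. The bound for triples gives

$$\|Z\|_F\ge\|A_2ZB_1\|_F=\|A_2w\|\,\|v^TB_1\|\ge\tau^2-\eta^2\ge\tfrac34\tau^2.$$

Thus (1.2) yields $\frac34\tau^3\le2\eta/\tau$, which proves (4.2). □

For the remaining system, let $K_i$ be an orthonormal basis of $\ker A_i$ and put $H_i=A_i^TF_i$. For any four matrices $M_i$ with the same number of rows, define

$$E_M=\begin{pmatrix}M_1&M_2&0&0\\0&0&M_3&M_4\end{pmatrix},\qquad G_M=\begin{pmatrix}0&0&M_3&-M_4\\M_1&-M_2&0&0\end{pmatrix}.$$

Write $\mathcal B(z)=G_B-zE_B$, and define $\mathcal K(z)$ and $\mathcal H(z)$ in the same way. Consider the equation

$$U\mathcal B(z)-\mathcal K(z)V=\mathcal H(z)\quad\text{for all }z,\tag{4.3}$$

with constant unknowns $U,V$. Set

$$\sigma_B(z)=\nu(z)^{-1}\min_{\|\psi\|=1}\|\psi^T\mathcal B(z)\|,\qquad \sigma_K(z)=\nu(z)^{-1}\min_{\|y\|=1}\|\mathcal K(z)y\|.$$

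For $M=B$ or $K$, we have $\|E_My\|^2+\|G_My\|^2=2\|y\|^2$. Hence Lemma 2.3 applies to $\mathcal B$ and to $\mathcal K^T$.

**Theorem 4.1** *Equation (4.3) is consistent, and every solution satisfies $X=\frac12(U_{11}+U_{22})$. After Algorithm 1,*

$$\max\bigl(\sigma_K(z),\sigma_B(z)\bigr)\ge\delta:=c\kappa^{-3}\quad\text{on the whole sphere}.\tag{4.4}$$

*Proof* One solution is $U=\operatorname{diag}(X,X)$, $V=\operatorname{diag}(K_i^TXB_i)$.

For arbitrary $U,V$, put $\Delta=UE_B-E_KV$, $\Delta'=UG_B-G_KV$ and $Z=U_{11}+U_{22}$. Block multiplication and $A_iK_i=0$ give

$$\begin{aligned}A_1ZB_1&=A_1(\Delta_{11}+\Delta'_{21}),&A_2ZB_2&=A_2(\Delta_{12}-\Delta'_{22}),\\A_3ZB_3&=A_3(\Delta_{23}+\Delta'_{13}),&A_4ZB_4&=A_4(\Delta_{24}-\Delta'_{14}).\end{aligned}\tag{4.5}$$

For a solution of (4.3), the right sides equal $2F_i$. Thus $Z=2X$.

We turn to (4.4). The block columns of $\mathcal B(z)$ and $\mathcal K(z)$ are $\ell_i\otimes B_i$ and $\ell_i\otimes K_i$, where

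$$\ell_1=(-z,1)^T,\quad\ell_2=(-z,-1)^T,\quad\ell_3=(1,-z)^T,\quad\ell_4=(-1,-z)^T.$$

Their pairwise determinants are $\pm2z$, $z^2-1$ and $z^2+1$. Let $\Sigma=\{0,\infty,\pm1,\pm\mathrm i\}$.

At a point of $\Sigma$, the unit vectors $\ell_i/\nu$ form two parallel pairs $\{i,j\},\{k,l\}$, orthogonal to each other. There $\mathcal B/\nu$ is unitarily equivalent to $(B_i\ B_j)\oplus(B_k\ B_l)$, and similarly for $\mathcal K$. If $w_i\in\ker A_i$ and $w_j\in\ker A_j$, then

$$a_{ij}\|w_i\|\le\|A_jw_i\|\le\|w_i+w_j\|.$$

Consequently $\sigma_B=\min(b_{ij},b_{kl})$ and $\sigma_K\ge\min(a_{ij},a_{kl})/\sqrt2$ at that point. By (4.2) and Lipschitz continuity, (4.4) holds within chordal distance $c\tau^4$ of $\Sigma$.

At any other $z$, all $|\det(\ell_i,\ell_j)|\ge c\tau^4\nu^2$. Let $\eta=\max(\sigma_K(z),\sigma_B(z))$, which we may assume is at most one. Take minimizing unit vectors $y,\psi$, and set

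$$\phi=\nu^{-1}(E_K+\bar zG_K)y,\qquad U=\phi\psi^T,\qquad V=\nu^{-1}y\psi^T(E_B+\bar zG_B).$$

Then $\|\phi\|^2\ge2-\eta^2\ge1$. Also $\Delta+\bar z\Delta'=0$ and $\|\Delta'-z\Delta\|_F\le C\eta\nu$. Thus $\|\Delta\|_F,\|\Delta'\|_F\le C\eta$, and (4.5) with (1.2) gives $\tau\|Z\|_F\le C\eta$.

Arrange the two halves of $\phi$ as the columns of $\Phi$, and those of $\psi$ as the rows of $\Psi$. Then $Z=\Phi\Psi$. If $s_1\ge s_2\ge0$ are the singular values of $\Psi$, it follows that $s_2\le C\eta/\tau$.

Let $s_1ev^T$ be the leading singular term of $\Psi$, so $s_1\ge1/\sqrt2$. For each $i$,

$$s_1\nu^{-1}|\ell_i^Te|\,\|v^TB_i\|\le\eta+s_2.$$

By the determinant bound, $|\ell_i^Te|\ge c\tau^4\nu$ for at least three indices. Lemma 4.1 for that triple gives $\eta+s_2\ge c\tau^5$. Therefore $\eta\ge c\tau^6$. □

## 5 Integral and doubling methods

Apply Lemma 2.3 to $\mathcal B$ and $\mathcal K^T$ with $\gamma=\delta/4$. Suppose first that both fall under case (b). We obtain a holomorphic right inverse $R$ of $\mathcal B$ and a holomorphic left inverse $L$ of $\mathcal K$, with

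$$\nu\|R\|\le\Lambda\ \text{ where }\sigma_B\ge\delta/2,\qquad \nu\|L\|\le\Lambda\ \text{ where }\sigma_K\ge\delta/2.\tag{5.1}$$

Here $\ln\Lambda\le C\kappa^6\ln\kappa$.

Let $\chi$ be the piecewise linear function of $\sigma_B$ that is $0$ for $\sigma_B\le\delta/2$ and $1$ for $\sigma_B\ge3\delta/4$. By (4.4), $\sigma_K\ge\delta$ on the support of $1-\chi$. Since $\sigma_K\le\delta/4$ somewhere, $\sigma_B\ge\delta$ somewhere. We can therefore choose, from $B$ alone, a point $w$ with $\chi(w)=1$ and $|w|\le C/\delta$.

**Lemma 5.1** *In this case (4.3) has a unique solution, and*

$$U=\mathcal H(w)R(w)+\frac{\mathcal K(w)}\pi\int_{\mathbb C}\frac{\bar\partial\chi(z)}{z-w}\,L(z)\mathcal H(z)R(z)\,d^2z.\tag{5.2}$$

*Proof* Where both inverses exist, (4.3) gives $LU-VR=L\mathcal HR$. The function

$$f=\chi VR+(1-\chi)LU$$

is locally Lipschitz on $\mathbb C$ and tends to zero at infinity by (5.1). It satisfies $\bar\partial f=-(\bar\partial\chi)L\mathcal HR$. The Cauchy–Pompeiu formula shows that the integral in (5.2) equals $\pi f(w)=\pi VR(w)$. Multiplying (4.3) at $w$ by $R(w)$ now gives (5.2). Finally, $V=L(z)(U\mathcal B(z)-\mathcal H(z))$ wherever $L$ is defined. □

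We next separate the two sides of the integral. Cover the closed unit disc by $O(\delta^{-2})$ fixed discs of radius $c\delta$. If one of them meets $\{\sigma_K\ge\delta\}$, then $\sigma_K\ge\delta/2$ on the concentric disc of twice the radius. On the small disc, replace $L$ by its Taylor polynomial of degree $M$.

For $|z|>1$, do the same with $zL(z)$ as a function of $1/z$. Its singularity at infinity, when relevant, is removable by (5.1). Assign each point to one disc, and use zero coefficients on discs that miss $\{\sigma_K\ge\delta\}$. Cauchy's estimates give

$$\Bigl\|L(z)-\sum_{j=1}^rc_j(z)L_j\Bigr\|\le C2^{-M}\Lambda\quad\text{where }\sigma_K\ge\delta,\qquad r\le CM\delta^{-2}.\tag{5.3}$$

The bounded scalar functions $c_j$ do not depend on the system, and the $L_j$ depend only on $A$.

> **Algorithm 2** Integral method for four equations
>
> 1. Run Algorithm 1. If an unknown remains, form (4.3).
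> 2. If $\mathcal B$ or $\mathcal K^T$ falls under Lemma 2.3(a), bring both pencils to Kronecker form and apply Lemma 2.1.
> 3. Otherwise evaluate (5.2), replacing $L$ by (5.3) with $M=\lceil C(\kappa^6\ln\kappa+\ln(1/\varepsilon))\rceil$.
> 4. Form $\frac12(U_{11}+U_{22})$ and restore the deflated parts.

**Theorem 5.1** *For every system in $\mathcal S_4(\kappa)$, of any order, Algorithm 2 attains relative error $\varepsilon$. It is a separated scheme with $O(\log D)$ steps, and its output is a sum of at most $\kappa^C\ln(1/\varepsilon)$ terms $LF_iR$.*

*Proof* In step 2, one pencil is a string pencil with blocks of size $O(\delta^{-2})$. Split the other into its string and invertible parts. Lemma 2.1 finds a solution in $O(\log\kappa)$ steps, hence with $\kappa^C$ terms. By Theorem 4.1, any solution yields $X$ exactly.

In step 3, we have $\|\mathcal K(w)\|\le C/\delta$. On the support of $\bar\partial\chi$,

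$$\|\mathcal H(z)R(z)\|_F\le C\Lambda\|X\|_F,\qquad|\bar\partial\chi(z)|\le C\delta^{-1}\nu(z)^{-2}.$$

The integral $\int\nu^{-2}|z-w|^{-1}d^2z$ is bounded uniformly in $w$. So the error is at most $C\delta^{-2}\Lambda^22^{-M}\|X\|_F\le\varepsilon\|X\|_F$.

The approximated second summand of (5.2) is

$$\sum_{j=1}^r(G_K-wE_K)L_j\,(G_HR_{j0}-E_HR_{j1}),\qquad R_{je}=\frac1\pi\int\frac{\bar\partial\chi(z)}{z-w}c_j(z)z^eR(z)\,d^2z.$$

Both $w$ and $R_{je}$ depend only on $B$. This is therefore a sum of $4r$ separated products of $G_H$ or $E_H$, where $r\le\kappa^C\ln(1/\varepsilon)$. By (F2) it takes $O(\log D)$ steps. The remaining operations and the branching change both counts by bounded factors. □

The summation (F2) uses matrices of order $D^{O(1)}d$. They can be avoided at a logarithmic cost in $d$.

**Theorem 5.2** *Systems in $\mathcal S_4(\kappa)$ of order $d$ can be solved to relative error $\varepsilon$ by a separated scheme with $O(\log(dD))$ steps in which all matrices have order $O(d)$.*

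*Proof* Only step 3 of Algorithm 2 has to be replaced. Call a number *moderate* if its modulus is at most $\exp((dD)^C)$.

*Singular blocks.* In step 3, $\mathcal B$ is surjective somewhere and $\mathcal K$ is injective somewhere. Split each Kronecker form into its singular part and its square regular part. The solution of (4.3) is unique, so $\|U\|_F,\|V\|_F\le2\|X\|_F$. Lemma 2.1 computes, in $O(\log2d)$ steps, all its blocks except those joining the two regular parts.

Let $P',P$ be orthonormal bases of the domain and target of the regular part of $\mathcal K$. Let $Q',Q$ be orthonormal bases of the orthogonal complements of the domain and target of the singular part of $\mathcal B$. The computed blocks determine $U-PP^*UQQ^*$ and $V-P'P'^*VQ'Q'^*$.

The remaining unknowns $P^*UQ$ and $P'^*VQ'$ satisfy an equation of the form (4.3), with a known right side and the square pencils $P^*\mathcal KP'$ and $Q^*\mathcal BQ'$. The norms of the unknowns have not increased. Since

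$$\mathcal KP'=PP^*\mathcal KP',\qquad Q^*\mathcal B=Q^*\mathcal BQ'Q'^*,$$

the functions $\sigma_K,\sigma_B$ have not decreased. We keep the old notation for this equation. If either pencil is empty, we are done.

*Rounding.* Each square pencil has an eigenvalue on the sphere. Lemma 2.3(b) and the proof of Lemma 5.1 therefore apply, and show that this square linear system has an inverse of moderate norm.

Perturb each pencil entrywise by at most $Cd^C2^{-b}$ to have entries in $2^{-b}\mathbb Z[\mathrm i]$ and simple eigenvalues outside $\Sigma$. This is possible because the conditions ask that a nonzero polynomial of degree at most $Cd^C$ not vanish. Such a polynomial cannot vanish on a grid with more values per coordinate than its degree. For a suitable $b\le(dD)^C$, the solution changes by at most $\frac\varepsilon2\|X\|_F$, and (4.4) holds with $\delta/2$.

Eliminating $V$ gives

$$SU-UT=W,\qquad S=G_KE_K^{-1},\quad T=G_BE_B^{-1},\quad W=(SE_H-G_H)E_B^{-1}.$$

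By Cramer's rule, the entries of $S$ and $T$ are quotients of moderate Gaussian integers. Their discriminants are nonzero and have moderate denominators. Hence the reciprocal gaps between the eigenvalues of each matrix are moderate. By Lagrange's formula, so are the norms of the spectral projectors $P_\alpha$ of $S$ and $Q_\beta$ of $T$.

For eigenvalues $\alpha$ of $S$ and $\beta$ of $T$, we have $\sigma_B(\alpha)\ge\delta/2$ and $\sigma_B(\beta)=0$. Their chordal distance is thus at least $c\delta$.

*Doubling.* Associate with a function $g(\alpha,\beta)$ the map $W\mapsto\sum g(\alpha,\beta)P_\alpha WQ_\beta$. Products of functions correspond to compositions. A function $g_1(\alpha)g_2(\beta)$ costs one separated step.

Let $\xi_1,\dots,\xi_6$ be the three coordinates of the unit sphere and their negatives, viewed as functions of $z$ by stereographic projection. The six Möbius functions

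$$z^{\pm1},\qquad\Bigl(\frac{z+1}{z-1}\Bigr)^{\pm1},\qquad\Bigl(\frac{z+\mathrm i}{z-\mathrm i}\Bigr)^{\pm1}$$

can be labelled $m_j$ so that $\ln|m_j|=\operatorname{artanh}\xi_j$. Put $\theta_j=m_j(\alpha)/m_j(\beta)$.

With $t=c\delta$, every pair of eigenvalues has $\xi_j(\beta)-\xi_j(\alpha)\ge2t$ for some $j$. Let $\omega_j$ be the indicator of

$$\lfloor\xi_j(\alpha)/t\rfloor+1<\lfloor\xi_j(\beta)/t\rfloor.$$

Then some $\omega_j$ equals one, and $\omega_j=1$ implies $|\theta_j|\le e^{-t}$.

Each $\omega_j$ costs $O(\log(1/t))$ steps. Indeed, for nonnegative integers with binary digits $u_l,v_l$, listed from the most significant,

$$\mathbf 1_{u<v}=\sum_l(1-u_l)v_l\prod_{i<l}\bigl(u_iv_i+(1-u_i)(1-v_i)\bigr).$$

Since $m_j$ is a Möbius function, $(1-\theta_j)/(\alpha-\beta)$ has the form $g_1(\alpha)g_2(\beta)$. Therefore

$$g=\sum_{j=1}^6\omega_j\prod_{i<j}(1-\omega_i)\;\frac{1-\theta_j}{\alpha-\beta}\prod_{l=0}^{k-1}\bigl(1+\theta_j^{2^l}\bigr)$$

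costs $O(k+\log\kappa)$ steps, and $|1-(\alpha-\beta)g|\le\exp(-t2^k)$. Applying $g$ to $W$ gives $U$ with relative error at most $\exp(-t2^k)$ times a moderate number. It suffices to take $k=O(\log(dD))$. □

## 6 Worst-case examples

We first embed an equation with $t$ terms into $t+2$ equations of the form (1.1).

**Lemma 6.1** *Let $t\in\{2,3\}$ and $\mathcal L(Z)=\sum_{j=1}^tP_jZQ_j$, with square matrices of norm at most one. Suppose that $\|\mathcal L(Z)\|_F\ge14\kappa^{-1/2}\|Z\|_F$ for all $Z$. Then $X=I_t\otimes\mathcal L^{-1}(W)$ solves a system in $\mathcal S_{t+2}(\kappa)$ with right-hand sides $0,\dots,0,W/t$. Its left coefficients depend only on the $P_j$, and its right coefficients only on the $Q_j$.*

*Proof* Let $\beta_1,\dots,\beta_{t+1}\in\mathbb R^t$ be the unit vertices of a regular simplex centred at zero. Let the rows of $\alpha_i$ be an orthonormal basis of $\beta_i^\perp$. Set $A_i=\alpha_i\otimes I$ and $B_i=\beta_i\otimes I$ for $i\le t+1$, and

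$$A_{t+2}=t^{-1/2}(P_1\ \cdots\ P_t),\qquad B_{t+2}=t^{-1/2}(Q_1^T\ \cdots\ Q_t^T)^T.$$

The stated $X$ is a solution, and all coefficients have norm at most one.

We have $\sum\beta_i\beta_i^T=(1+1/t)I$, and the Gram matrix of the matrices $\beta_i\beta_i^T-I/t$ has norm $1-t^{-2}$. So every $\Xi$ of trace zero satisfies

$$\sum_i\|\alpha_i\Xi\beta_i\|^2=\sum_i\bigl(\|\Xi\beta_i\|^2-(\beta_i^T\Xi\beta_i)^2\bigr)\ge\frac{t+1}{t^2}\|\Xi\|_F^2\ge\frac49\|\Xi\|_F^2.$$

Write an arbitrary matrix as $Y=I_t\otimes Z+Y'$, where the diagonal blocks of $Y'$ sum to zero. Put $e^2=\sum\|A_iYB_i\|_F^2$. Then $\|Y'\|_F\le\frac32e$ and $\|\mathcal L(Z)\|_F\le t(e+\|Y'\|_F)\le\frac{15}2e$. Hence

$$\|Y\|_F^2\le\Bigl(\frac{675}{784}\kappa+\frac94\Bigr)e^2\le\kappa e^2.\qquad□$$

Put $\rho=1-14/\sqrt\kappa\ge\frac12$. Let $J$ be the shift on $\mathbb R^h$, with $Je_j=e_{j+1}$ for $0\le j<h-1$ and $Je_{h-1}=0$.

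**Example 6.1** The equation $Z-\rho JZJ^T=e_0e_0^T$ has the solution $Z=\operatorname{diag}(\rho^j)$. Lemma 6.1 turns it into four equations with $X=I_2\otimes Z$. If $h\ge2r$ and $\operatorname{rank}Y\le r$, the Eckart–Young theorem applied to both diagonal blocks gives

$$\|Y-X\|_F\ge2^{-1/2}\rho^r\|X\|_F.\tag{6.1}$$

**Example 6.2** For $x,y\in\{0,1\}^h$, put $D_x=\operatorname{diag}(x)$ and consider

$$Z-\rho J(I-D_x)ZJ^T-\rho JD_xZ(I-2D_y)J^T=e_0e_0^T.\tag{6.2}$$

The map $Z\mapsto(I-D_x)Z+D_xZ(I-2D_y)$ multiplies the entry $(j,k)$ by $(-1)^{x_jy_k}$. It is an isometry, so Lemma 6.1 applies and gives five equations. The solution $Z(x,y)$ is diagonal, with entries

$$\rho^j\Gamma_j(x,y),\qquad\Gamma_j(x,y)=(-1)^{x_0y_0+\dots+x_{j-1}y_{j-1}}.$$

**Theorem 6.1** *Let $N\ge5$, $s\ge0$ and $h\ge2s+2$.*

(a) *There is a system in $\mathcal S_N(\kappa)$ of order $3h2^h$, with $\operatorname{rank}F_i\le1$, such that every $Y$ of rank at most $2^s$ satisfies*

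$$\|Y-X\|_F\ge\tfrac12\rho^{s+1}\|X\|_F.\tag{6.3}$$

(b) *For every separated scheme with $s$ steps, there is a system in $\mathcal S_N(\kappa)$ of order $3h$ on which its output satisfies (6.3).*

*Proof* Adding zero equations reduces the claim to $N=5$.

The $2^h\times2^h$ matrix $\Gamma_j$ is the Kronecker product of a Hadamard matrix of order $2^j$ and an all-ones matrix. It has exactly $2^j$ nonzero singular values, all equal. For $j\ge s+1$, any matrix of rank at most $2^s$ therefore approximates $\rho^j\Gamma_j$ with mean squared entry error at least $\frac12\rho^{2j}$. Moreover,

$$\frac12\sum_{j=s+1}^{h-1}\rho^{2j}\ge\frac14\rho^{2s+2}\sum_{j=0}^{h-1}\rho^{2j}.\tag{6.4}$$

For (a), replace each left coefficient of (6.2) by its direct sum over all $x$, and each right coefficient by its direct sum over all $y$. Take the rank-one right side all of whose blocks equal $e_0e_0^T$. The $(x,y)$ block of the solution is $Z(x,y)$, and Lemma 6.1 still applies. After permuting rows and columns, $X$ is the direct sum of three copies of each $\rho^j\Gamma_j$. The corresponding submatrices of $Y$ have rank at most $2^s$. Summing their errors and using (6.4) proves (6.3).

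For (b), use the individual systems of Example 6.2. Here $A$ depends only on $x$, $B$ depends only on $y$, and the one nonzero right-hand side is fixed and has rank one. By (F1), each output entry has the form $\sum_{l\le2^s}u_l(x)v_l(y)$. As a matrix indexed by $(x,y)$, it has rank at most $2^s$. Apply the preceding estimate to each diagonal entry and average over $(x,y)$. Since $\|X\|_F$ is the same for all pairs, some pair satisfies (6.3). □

We can now combine the bounds. Let $s_N$ be the least number of steps that suffices for relative error $\varepsilon$ on all of $\mathcal S_N(\kappa)$. Let $r_N$ be the least rank that suffices to approximate $X$ to that error for all such systems with $\operatorname{rank}F_i\le1$.

**Theorem 6.2** *Let $\kappa\ge784$ and $0<\varepsilon\le1/4$. Whether $s_N$ is defined by general or by separated schemes,*

$$s_N=\begin{cases}\Theta(1),&N\le3,\\ \Theta(\log D),&N=4,\\ \Theta(D),&N\ge5.\end{cases}$$

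*Furthermore, $r_N\le C$ for $N\le3$, and*

$$cD\le r_4\le\kappa^C\ln(1/\varepsilon),\qquad ce^{cD}\le r_N\le e^{CD}\quad(N\ge5).$$

*All constants depend only on $N$. For separated schemes, the lower bounds on the number of steps already hold on systems of order $O(D)$.*

*Proof* The upper bounds follow from Theorems 3.1 and 5.1 and from (F1).

We have $\ln(1/\rho)\le28/\sqrt\kappa$ and $\ln(1/(2\varepsilon))\ge\frac12\ln(1/\varepsilon)$. Thus (6.1) and Theorem 6.1(a) give the lower bounds on $r_N$. By (F1), even a general scheme needs $2^s\ge r_N$, which gives the lower bounds on $s_N$.

For the last assertion, take $h=\lceil D\rceil$ in Example 6.1 and in Theorem 6.1(b). Either the error bound applies, or its condition on $h$ fails. Both possibilities give the required lower bound. □

**Remark 6.1** Since $\rho\ge4^{-14/\sqrt\kappa}$, Theorem 6.1(a) gives, for each $r$, five equations whose solution has best rank-$r$ relative error at least $\frac18r^{-28/\sqrt\kappa}$. So the algebraic decay in [11] cannot in general be replaced by any faster-than-algebraic decay. The order $\kappa^{-1/2}$ of the exponent is attained by (3.1). For four consistent equations, Theorem 5.1 gives exponential decay with no commutativity assumption.

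## 7 Conclusion

We have determined the worst-case number of two-sided steps needed to solve consistent, uniquely solvable systems $A_iXB_i=F_i$, up to a constant for each $N$. Four equations need exponentially fewer steps than the gradient bound suggests. From five equations on, no scheme improves on the order of the simultaneous method with Chebyshev step sizes. The numerical rank of the solution has the same thresholds.

The step counts are not lower bounds for arbitrary arithmetic algorithms, and we make no claim about floating-point stability or the cost of preparing the multipliers. For four equations, it remains open whether $O(\log D)$ steps suffice with matrices of order $O(d)$, and what the correct power of $\kappa$ in $r_4$ is.
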